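# Exploring the Best Reward-Cost Ratio from Separate Observations: Dependence Pays Off at log₂(1/δ) Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a bandit with random rewards and random costs, dependence between the two can greatly reduce the number of pulls needed to find the largest reward to cost ratio. We ask how much of this saving survives when one party observes the rewards, another observes the costs, and they exchange $\beta\log_2\frac1\delta$ bits, where the error probability $\delta$ tends to zero. For Bernoulli rewards and costs with arbitrary dependence and means in $[\frac14,\frac34]$, we determine the sample complexity up to universal constants, for every instance and every $\beta$. There is a sharp threshold at $\beta=1$. On strongly dependent instances with $K$ arms and small gaps $\xi$, the coefficient of $\log\frac1\delta$ scales as $\xi^{-2}$ below the threshold, $\xi^{-3/2}$ at it, and $\xi^{-1}$ above it. Matching a single observer on these instances takes $\Theta(K\log\frac1\delta)$ bits. For $\beta=0$ and any finite alphabets we find the exact constant: it is that of a single observer facing the most negatively dependent arms with the same marginals.**

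## I. Introduction

Many selection problems ask for the option with the largest ratio of expected reward to expected cost. Qin *et al.* [1] studied this problem at a fixed confidence level, with the hardness $H_1=\sum_i\xi_i^{-2}$ built from the refined gaps $\xi_i$ of [2]. They assume that the reward and cost of a pull are independent, and they close by asking about dependent ones.

Dependence can be very valuable. If the reward of each pull is nearly proportional to its cost, the fluctuations cancel in the ratio, and a gap $\xi$ can be resolved with about $\xi^{-1}$ pulls instead of $\xi^{-2}$. However, dependence is a property of reward-cost *pairs*, and often nobody holds the pairs. When a wireless link looks for its most energy-efficient channel, the receiver sees the delivered data and the transmitter sees the energy spent. Each side can summarize its own measurements in a few bits, but these summaries say nothing about whether the two move together.

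This leads to our question: *how many bits must the two observers exchange before dependence saves them any pulls?* They can estimate the dependence from a short pilot experiment. The difficulty is to certify it with error probability $\delta$.

Let $v_i$ be the variance of the reward of arm $i$ minus its ratio times its cost. With $\beta\log_2\frac1\delta$ bits, the optimal coefficient of $\log\frac1\delta$ in the number of pulls turns out to have the order of

$$\Phi_\beta=\inf\sum_{i=1}^K\frac{1}{\xi_i^2}\min\Big\{1,\ (1-\gamma)+\xi_i+\frac{v_i}{\beta_i}\Big\},\tag{1}$$

where the infimum is over $\gamma\in[0,1]$ and $\beta_i\in(0,1]$ with $\gamma+\sum_i\beta_i\le\beta$. The budget thus has two parts. The part $\gamma$ serves all arms at once, and no large saving is possible until it is close to $1$. The part $\beta_i$ serves arm $i$ alone.

Our contributions are the following.

- We design a protocol that attains (1) on any finite alphabets, without prior knowledge of the arms, whenever the expected costs are at least $\frac14$.
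- We prove a matching lower bound for every Bernoulli instance with means in $[\frac14,\frac34]$. It allows adaptive sampling and unlimited interaction. It loses no constant factor in $\beta$, so it also describes the critical window around $\beta=1$.
- For any finite alphabets, we determine the exact leading constant when $o(\log\frac1\delta)$ bits are exchanged.

Section II reviews related works and Section III gives the model. Section IV presents the algorithms and Section V the lower bounds. Section VI works out an example, and Section VII concludes.

## II. Related Works

**A single observer:** Change of distribution arguments [3] determine the leading constant of best arm identification as $\delta\to0$ [4]. Costs appear in the objective in [1], [2], and in the price of sampling in [5]. Reward-cost correlation is used for regret minimization in [6], and correlation between arms is used for identification in [7]. In these works one learner sees all the data.

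**Several observers:** Collaborative and federated identification limit the rounds or messages between agents [8]–[10]. For heterogeneous agents, Karpov and Zhang [9] prove that the number of bits must be at least proportional to the number of arms times the number of agents. In these models the agents draw independent samples, so there is no dependence to certify.

**Distributed testing:** Testing a joint law under communication constraints goes back to [11]. At zero rate, the error exponent is a minimum over couplings of the marginals [12], [13], and a sequential version appears in [14]. For binary and Gaussian pairs, Hadar *et al.* [15] bound the evidence against independence that an interactive protocol gathers per bit. Sağlam [16] determines the dependence on $\delta$ for the $k$-Hamming distance problem.

The closest works to ours are [12], [13] and [15]. Theorems 1 and 6 adapt the arguments of [12], [13] to adaptive sampling and identify the worst coupling for ratios. Theorem 4 is a bandit form of the known principle that one bit carries at most one bit of evidence against independence [11], [15]. These tools do not describe what happens past the threshold, or how $K$ arms share the bits. Our main results, Theorems 2 and 5, settle both questions. The lower bound uses Wyner's common variables [17] and the conditional information method of [18].

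## III. Problem Formulation

Fix finite sets $\mathcal X,\mathcal C\subset[0,1]$, each containing $0$ and $1$. An instance $P=(P_1,\dots,P_K)$ consists of $K\ge2$ laws on $\mathcal X\times\mathcal C$. A pull of arm $i$ draws a fresh reward-cost pair $(X,C)\sim P_i$, with means $\mu_i$ and $c_i>0$. The *Bernoulli case* is $\mathcal X=\mathcal C=\{0,1\}$.

An arm is optimal if it maximizes $\rho_i=\mu_i/c_i$. When we bound the complexity of an instance, we assume that its optimal arm is unique and label it $1$. As in [1], [2], for $i\ge2$ let

$$\Delta_i=\rho_1-\rho_i,\qquad \xi_i=\frac{c_1c_i\Delta_i}{\mu_1+c_1+\mu_i+c_i},$$

and let $\Delta_1=\min_{i\ge2}\Delta_i$ and $\xi_1=\min_{i\geq 2}\xi_i$. Put $v_i=\mathbb E_{P_i}(X-\rho_iC)^2$.

Logarithms are natural unless marked, $L=\log\frac1\delta\ge1$, and $\mathrm D$ is the KL divergence. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We always have $\xi_i\le1$, and $\xi_i\asymp\Delta_i$ if all expected costs are at least $\frac15$.

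Alice observes the rewards and Bob observes the costs. They share a public random string. In each step a protocol pulls an arm, lets one party send a bit, or stops and returns an arm. The public string and the bits sent so far determine which step is taken. Thus a party must communicate in order to influence the sampling. Let $N_i$ be the number of pulls of arm $i$, let $N=\sum_iN_i$, and let $B$ be the number of bits.

**Definition 1: Sample Complexity at Rate $\beta$:** *A protocol is $\delta$-correct if, on every instance, it returns a non-optimal arm with probability at most $\delta$. We define $T_\beta(P)$ as the infimum of $\limsup_{\delta\to0}\mathbb E_P[N]/L$ over all families of $\delta$-correct protocols with*

$$\limsup_{\delta\to0}\ \mathbb E_P[B]/\log_2(1/\delta)\le\beta.$$

**Problem definition:** *Determine $T_\beta(P)$, and attain it without knowing $P$.*

## IV. Algorithm Design

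We first design two algorithms that check a hint from a genie, who may be wrong. We then replace the genie by a pilot experiment.

### A. Preliminaries

The *countermonotone coupling* $P_i^\downarrow$ is the law of $(F_X^{-1}(U),F_C^{-1}(1-U))$, where $U$ is uniform on $(0,1)$ and $F_X,F_C$ are the marginal distribution functions of $P_i$. It is a continuous function of the marginals. We use three known facts.

**(F1)** [19] Let $Y$ be a function on a finite set with $\min Y=-m<0$. For every law $p$ on that set,
$$\min\{\mathrm D(p\|q):\mathbb E_qY\le0\}=\sup_{0\le\lambda<1/m}\mathbb E_p\log(1+\lambda Y).$$

**(F2)** [20] For concave $\varphi$ and $\theta>0$, the countermonotone coupling minimizes $\mathbb E\varphi(\theta C-X)$ among all couplings of given marginals.

**(F3)** [21] Suppose Alice and Bob each hold $M$ strings of a common length. A public-coin protocol with $O(M)$ expected bits decides which of the $M$ pairs are equal. All its answers are correct with probability $1-2^{-\Omega(\sqrt M)}$.

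Let $\mathrm{Alt}_a$ be the set of instances with full support in which arm $a$ is not optimal. For nonnegative weights $w$, define

$$G_a(w,P)=\inf_{Q\in\mathrm{Alt}_a}\sum_iw_i\mathrm D(P_i\|Q_i),\qquad \frac1{T^*(P)}=\sup_{\sum_iw_i=1}G_1(w,P).$$

Here $T^*$ is the characteristic time of a single observer [4]. Dropping the full support condition does not change $G_a$, as one sees by mixing $Q$ with a small multiple of the uniform law.

On positive weights, $G_a$ is continuous in $(w,P)$. Indeed, it is an infimum of continuous functions, and it is also the minimum of a lower semicontinuous function over the compact closure of $\mathrm{Alt}_a$. The second description shows that it is positive when $a$ is the unique optimal arm of $P$.

**Lemma 1:** *For all weights $w$ and all tuples of laws $P$, $G_a(w,P)\ge G_a(w,P^\downarrow)$.*

*Proof:* Take $Q\in\mathrm{Alt}_a$, an arm $j$, and $\theta$ with $\rho_a(Q)<\theta<\rho_j(Q)$. Put $Y_a=X-\theta C$ and $Y_j=-Y_a$, so that $\mathbb E_{Q_i}Y_i<0$ for $i\in\{a,j\}$. By (F1) and (F2), for these two arms there are laws $Q_i'$ with
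$$\mathbb E_{Q_i'}Y_i\le0,\qquad \mathrm D(P_i^\downarrow\|Q_i')\le\mathrm D(P_i\|Q_i).$$
For the other arms set $Q_i'=P_i^\downarrow$. Then $(1-\eta)Q'+\eta Q\in\mathrm{Alt}_a$ for $\eta\in(0,1)$. Letting $\eta\to0$ proves the claim. ∎

We also need a normalization of (1). Take a feasible point, allowing $\beta_i=0$ with the conventions $0/0=0$ and $v/0=\infty$ for $v>0$. Replace it by

$$\gamma\leftarrow\big(1-\tfrac{\xi_1}2\big)\gamma,\qquad \beta_i\leftarrow\big(1-\tfrac{\xi_1}2\big)\beta_i+\tfrac{\xi_1}2\min\{1,\beta/K\}.\tag{2}$$

For $\beta>0$, the new point is feasible with all $\beta_i>0$, and each summand of (1) at most doubles.

### B. Algorithm Design with a Hint

A *certificate* receives a hinted instance $P^\circ$ with a unique optimal arm $a$. It makes a planned number of pulls and then accepts or rejects.

- It is *sound* if it accepts with probability at most $\delta/2$ whenever $a$ is not optimal in the true instance.
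- It is *complete at $P$* if its acceptance probability under $P$ tends to $1$ as $\delta\to0$, uniformly over hints in some neighborhood of $P$.

Like the algorithms of [1], our first certificate treats rewards and costs separately.

**Algorithm 1: Marginal Certificate (MC)**

Input: a hint $P^\circ$, $\delta$, and $\eta\in(0,\frac14)$.

1. Maximize $G_a(w,P^{\circ\downarrow})$ subject to $\sum_iw_i=1$ and $w_i\ge\eta/K$. Call the value $G$.
2. Pull each arm $i$ exactly $n_i=\lceil(1+\eta)w_iL/G\rceil$ times.
3. Exchange the empirical marginals and form their countermonotone couplings $\hat P^\downarrow$.
4. Accept if $G_a(n,\hat P^\downarrow)\ge\log\frac2\delta+|\mathcal X||\mathcal C|\sum_i\log(n_i+1)$.

**Theorem 1:** *MC is sound, and it is complete at every $P$ with a unique optimal arm. For hints near $P$, it uses at most $\frac{1+\eta}{1-2\eta}T^*(P^\downarrow)L+K$ pulls and $O_P(\log L)$ bits as $\delta\to0$.*

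*Proof:* Suppose $a$ is not optimal in the true instance $Q$, and let $\hat P$ be the tuple of joint empirical laws. By Lemma 1, acceptance implies that $\sum_in_i\mathrm D(\hat P_i\|Q_i)$ reaches the threshold in Line 4. Each value of $\hat P$ has probability at most $\exp(-\sum_in_i\mathrm D(\hat P_i\|Q_i))$, and there are at most $\prod_i(n_i+1)^{|\mathcal X||\mathcal C|}$ values. This gives soundness.

The constraint in Line 1 loses at most a factor $1-\eta$. By continuity, $G\ge(1-2\eta)/T^*(P^\downarrow)$ for hints near $P$. Uniform continuity and the law of large numbers give $G_a(n,\hat P^\downarrow)\ge(1+\eta/2)L$ with probability tending to $1$. The threshold is $L+O_P(\log L)$, so MC is complete. Line 3 transmits a fixed number of counts, each of size $O_P(L)$. ∎

The second certificate checks that Alice's reward vector is close to $\rho_i$ times Bob's cost vector. It uses correlated sampling, as in [22].

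Fix $n$ and $u>0$. For $x\in[0,1]^n$, let $f_x$ be the Gaussian density with mean $x$ and covariance $32nu\,I$. The public string supplies independent uniform points under the graph of the integrable function $\sup_xf_x$. A party holding $x$ takes as its *label* the index of the first point under the graph of $f_x$. The labels of $x$ and $y$ agree with probability

$$\frac{\int\min(f_x,f_y)}{\int\max(f_x,f_y)}=\frac{1-\mathrm{TV}}{1+\mathrm{TV}},$$

where the total variation distance is $\mathrm{TV}=\mathbb P\big(|\mathcal N(0,1)|\le\|x-y\|/(2\sqrt{32nu})\big)$. Consequently,

$$\mathbb P(\text{agree})\le e^{-\|x-y\|^2/(256nu)},\qquad \mathbb P(\text{agree})\ge0.8\ \text{ if }\|x-y\|^2\le2nu.\tag{3}$$

In Algorithm 2 and its analysis, $\mu_i,c_i,\rho_i,\xi_i,v_i$ refer to the hint, whose optimal arm is labeled $1$. Put

$$\theta=\tfrac12\big(\rho_1+\max_{i\ge2}\rho_i\big),\qquad g_i=\tfrac15c_i|\theta-\rho_i|,\qquad L'=\log\tfrac8\delta.$$

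The universal constant $A\ge2^{15}$ is fixed in the proof.

**Algorithm 2: Joint Certificate (JC)**

Input: a hint $P^\circ$ with all $c_i\ge\frac15$, $\delta$, and $\beta>0$.

1. Choose $(\gamma,\beta_1,\dots,\beta_K)$ within a factor $2$ of the infimum in (1), and apply (2). Put $u_i=v_i+\beta_ig_i$. Call arm $i$ *joint* if $v_i<\beta_i$.
2. Pull a joint arm $n_i=\lceil(8(1-\gamma)+Au_i/\beta_i)L'/g_i^2\rceil$ times. Pull any other arm $n_i=\lceil8L'/g_i^2\rceil$ times.
3. Each party sends one bit saying whether, for every $i$, its empirical mean is within $g_i/4$ of the hinted mean. Reject unless both say yes.
4. For each joint arm, compute $m_i=\lceil2^{14}\beta_iL'/A\rceil$ independent pairs of labels with parameters $(n_i,u_i)$. Alice uses the vector $(X_s/5)_s$ and Bob uses $(\rho_iC_s/5)_s$. Let $M=\sum_im_i$.
5. Hash each label locally to $\lceil3\log_2M\rceil$ bits with a public random function, and run (F3). Alice announces the pairs declared equal. Reject if some joint arm has fewer than $m_i/2$ of them.
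6. Compare a fresh random hash, of length $\lceil\gamma\log_2\frac8\delta\rceil$, of the whole list of original labels in the declared pairs. Accept if the hashes agree.

If no arm is joint, the algorithm accepts once Line 3 is passed.

**Theorem 2:** *JC is sound and uses at most $\beta\log_2\frac1\delta+O(K)$ expected bits. If $P$ has a unique optimal arm and all its expected costs are at least $\frac14$, then JC is complete at $P$ and uses $O(\Phi_\beta(P)L)$ pulls for hints near $P$.*

*Proof:* We prove soundness in two steps, and then bound the resources.

**Step 1:** Suppose arm $1$ is not optimal in the true instance $Q$. Let $Y=(X-\theta C)/5$ for arm $1$, and $Y=(\theta C-X)/5$ for the other arms. Then $|Y|\le1$, and the hinted mean of $Y$ for arm $i$ is $g_i$.

Some arm has $\mathbb E_QY\le0$, since otherwise $\theta$ would separate the ratio of arm $1$ from all the others. Fix this arm and drop its index. As $\theta\le5$, passing Line 3 implies the event

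$$\mathcal E=\Big\{\sum_{s\le n}Y_s\ge ng/2\Big\}.$$

Hoeffding's inequality gives $\mathbb P_Q(\mathcal E)\le e^{-ng^2/8}$. If the arm is not joint, this is at most $\delta/8$ and we are done.

If the arm is joint, then $\mathbb P_Q(\mathcal E)\le e^{-(1-\gamma)L'}$. Given everything before Line 6, two different lists pass that line with probability at most $e^{-\gamma L'}$. Hence acceptance with a wrongly declared pair has probability at most $\delta/8$.

**Step 2:** Otherwise, acceptance requires $\mathcal E$ and at least $m/2$ true agreements on this arm. Put $Z_s=(X_s-\rho C_s)/5$ and $\lambda=4L'/(ng)$. By Line 2,

$$\lambda\le\frac{4\beta_ig}{Au}\le\frac4A,\qquad 1024\lambda^2nu\le\frac{2^{14}\beta_iL'}{A}\le m.$$

By (3) and a union bound over subsets, the probability of at least $m/2$ agreements, given the data, is at most

$$2^m\exp\Big(-\frac{m\|Z\|^2}{512nu}\Big)\le2^me^{-2\lambda^2\|Z\|^2}.$$

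We have $|Y_s|\le|Z_s|+g/c$ with $g/c\le\min\{1,5g\}$. Therefore $Y_s^2\le2Z_s^2+10g$, and the probability in question is at most

$$2^m e^{-\lambda ng/2+10\lambda^2ng}\ \mathbb E_Q\exp\Big(\sum_s(\lambda Y_s-\lambda^2Y_s^2)\Big).$$

The expectation is at most $1$, by the standard inequality $e^{y-y^2}\le1+y$ for $y\ge-\frac12$ (compare [23]). The remaining factor is at most

$$2\exp\Big(-2L'+\frac{2^{14}+160}{A}L'\Big)\le2e^{-L'}=\frac\delta4.$$

Together with Step 1, this proves soundness.

**Step 3:** Line 5 uses $O(M)$ expected bits. Choose $A$ large enough that this is at most $\sum_i\beta_i\log_2\frac1\delta+O(K)$. Adding Lines 3 and 6 gives the bit bound.

Since $g_i\asymp\xi_i$, Line 2 uses $O(\Phi_\beta(P^\circ)L)$ pulls. The function $\Phi_\beta$ is an infimum of functions that are continuous near $P$. Hence $\Phi_\beta(P^\circ)\le2\Phi_\beta(P)$ on a neighborhood of $P$.

By (2), the numbers $\beta_i$ and $g_i$ are bounded away from zero on such a neighborhood. After shrinking it, the true means are within $g_i/8$ of the hinted ones, and $\mathbb E_PZ_s^2\le u_i$. All $n_i$ and $m_i$ tend to infinity uniformly. So, with probability tending to $1$, Line 3 is passed and $\|Z\|^2\le2n_iu_i$ for each joint arm. By (3), each joint arm then has at least $m_i/2$ agreements with probability tending to $1$.

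The local hashes in Line 5 create a false equality with probability at most $M^{-2}$, and (F3) errs with vanishing probability. Thus JC is complete. ∎

**Remark 1.** A pair of labels costs a constant number of bits, but an agreement can carry much more than a constant amount of evidence. The hash in Line 6 makes this evidence reliable, and it is paid for once for all arms.

### C. Algorithm Design without a Hint

**Algorithm 3: Pilot and Certify**

1. Pull each arm $\lceil\sqrt L\rceil$ times and exchange all observations. Use the joint empirical laws as the hint.
2. If the hint is a valid input and the certificate plans at most $L^2$ pulls, run it on fresh samples. If it accepts, return the hinted arm.
3. Otherwise, start afresh, pull all arms in rounds, and exchange all observations. After round $t$, place an interval of radius $\sqrt{\log(16Kt^2/\delta)/(2t)}$ around each empirical mean. Stop when one arm is optimal for all admissible means in these intervals, and return it.

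**Theorem 3:** *Algorithm 3 is $\delta$-correct with either certificate. With MC and $\eta\to0$, it shows that $T_0(P)\le T^*(P^\downarrow)$. With JC, it shows that $T_\beta(P)\lesssim\Phi_\beta(P)$ for all $\beta>0$, provided all $c_i\ge\frac14$.*

*Proof:* Line 2 errs with probability at most $\delta/2$ by soundness. Line 3 errs with probability at most $\sum_t\delta/(4t^2)\le\delta/2$.

The pilot uses $O_P(\sqrt L)$ pulls and bits. The hint misses a fixed neighborhood of $P$ with probability $e^{-\Omega_P(\sqrt L)}$, so such hints contribute $o(L)$ to the expected cost of Line 2. By completeness, Line 3 is reached with probability $o(1)$.

Line 3 stops once all radii and estimation errors are below a positive constant depending on $P$. By Hoeffding's inequality, its conditional expected cost is $O_P(L)$. Its contribution is therefore $o(L)$, and Theorems 1 and 2 give the result. ∎

## V. Lower Bound of Sample Complexity

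Fix $P$ and a family of protocols as in Definition 1 with $\limsup\mathbb E_P[N]/L<\infty$. We abort each protocol after a number of steps so large that it aborts under $P$ with probability at most $\delta$. This increases neither $N$ nor $B$. The samples can now be drawn in advance as finite arrays $\mathbf X$ and $\mathbf C$.

Let $\Pi$ be the final transcript. Below we condition on the public string, and all entropies $\mathbb H$, mutual informations and divergences are averaged over it. Expectations and entropies are taken under $P$.

A transcript $\pi$ determines the pull counts $n_i(\pi)$. Each bit constrains only its sender's data, so

$$\{\Pi=\pi\}=\{\mathbf X\in\mathcal A_\pi\}\cap\{\mathbf C\in\mathcal B_\pi\},\tag{4}$$

where the two sets involve only the pulled entries. Final transcripts are prefix-free, so

$$\mathbb H(\Pi)\le\mathbb E[B]\log2\le(\beta+o(1))L.\tag{5}$$

If arm $1$ is not optimal in $Q$, data processing for the event that arm $1$ is returned gives

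$$\mathrm D(P_\Pi\|Q_\Pi)\ge(1-2\delta)L-\log2.\tag{6}$$

We pass to a sequence $\delta\to0$ along which $\mathbb E[N_i]/L\to t_i$ for all $i$. It suffices to bound $\sum_it_i$ from below.

### A. A Change of Distribution for Two Observers

Attach to each sample of arm $i$ a finite side variable $V$, so that the triples $(V,X,C)$ are independent with law $\bar P_i$. Let $\mathbf V$ be the array of side variables.

**Lemma 2:** *For each $i$, let $\bar Q_i$ have the same $V$-marginal as $\bar P_i$, and let $X$ and $C$ be conditionally independent given $V$ under $\bar Q_i$. Let $Q_i$ be its $(X,C)$-marginal, and put*
$$\kappa_i=\mathrm D(\bar P_i^{VX}\|\bar Q_i^{VX})+\mathrm D(\bar P_i^{VC}\|\bar Q_i^{VC}).$$
*If all $\kappa_i$ are finite, then*

$$\mathrm D(P_\Pi\|Q_\Pi)\le\mathbb H(\Pi|\mathbf V)-\mathbb H(\Pi|\mathbf X,\mathbf V)-\mathbb H(\Pi|\mathbf C,\mathbf V)+\sum_i\mathbb E[N_i]\kappa_i.$$

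*Proof:* By data processing, (4) and conditional independence,

$$\mathrm D(P_\Pi\|Q_\Pi)\le-\mathbb H(\Pi|\mathbf V)+\mathbb E\log\frac1{\bar Q(\mathcal A_\Pi|\mathbf V)}+\mathbb E\log\frac1{\bar Q(\mathcal B_\Pi|\mathbf V)}.$$

Let $\nu$ be the law under $\bar P$ of the pulled rewards, given $\Pi=\pi$ and $\mathbf V$. It is supported on $\mathcal A_\pi$. With all laws restricted to the entries pulled under $\pi$, it follows that

$$\log\frac1{\bar Q(\mathcal A_\pi|\mathbf V)}\le\mathrm D\big(\nu\|\bar Q(\cdot|\mathbf V)\big)=\mathrm D\big(\nu\|\bar P(\cdot|\mathbf V)\big)+\mathbb E_\nu\log\frac{\bar P(\cdot|\mathbf V)}{\bar Q(\cdot|\mathbf V)}.$$

Including the unpulled rewards can only increase the first term. Its average is therefore at most $I(\mathbf X;\Pi|\mathbf V)=\mathbb H(\Pi|\mathbf V)-\mathbb H(\Pi|\mathbf X,\mathbf V)$.

The decision to pull a sample is independent of that sample's triple. By Wald's identity, the second term averages to $\sum_i\mathbb E[N_i]\mathrm D(\bar P_i^{VX}\|\bar Q_i^{VX})$. The same argument applies to the costs, and adding the bounds proves the lemma. ∎

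Let $T^\perp(P)$ be the characteristic time for the marginals of $P$ when rewards and costs are known to be independent, as in [1]:

$$\frac1{T^\perp(P)}=\sup_{\sum_i w_i=1}\ \inf_{Q\in\mathrm{Alt}_1}\sum_iw_i\big[\mathrm D(P_i^X\|Q_i^X)+\mathrm D(P_i^C\|Q_i^C)\big].$$

**Theorem 4:** *For any finite alphabets and $0\le\beta<1$, $T_\beta(P)\ge(1-\beta)T^\perp(P)$.*

*Proof:* Replacing each law of $Q\in\mathrm{Alt}_1$ by the product of its marginals keeps $Q$ in $\mathrm{Alt}_1$. Apply Lemma 2 with constant $V$. By (5) and (6), $\sum_it_i\kappa_i\ge1-\beta$ for every such $Q$. Now take $w_i=t_i/\sum_jt_j$. ∎

### B. A Matching Lower Bound at Every Rate

**Theorem 5:** *In the Bernoulli case, suppose that all $\mu_i,c_i\in[\frac14,\frac34]$. Then $T_\beta(P)\asymp\Phi_\beta(P)$ for every $\beta>0$.*

*Proof:* The upper bound is Theorem 3. We prove the lower bound in five steps. Note that $\rho_i\in[\frac13,3]$.

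Write $p_{xc}$ for the masses of $P_i$, and let $d_i=p_{10}+p_{01}$. We have $v_i=p_{10}+\rho_i^2p_{01}+(1-\rho_i)^2p_{11}$ and $|1-\rho_i|\le4d_i$. Hence $d_i/9\le v_i\le25d_i$.

**Step 1:** We first show that, regardless of communication,

$$t_i\Delta_i^2\gtrsim\Delta_i+v_i.\tag{7}$$

Suppose that changing only arm $i$, to a law $Q_i$, makes arm $1$ non-optimal. The usual change of distribution [3] gives $\mathrm D(P_\Pi\|Q_\Pi)\le\mathbb E[N_i]\mathrm D(P_i\|Q_i)$. By (6), $t_i\mathrm D(P_i\|Q_i)\ge1$. Below, $\pm$ means $+$ for $i\ge2$ and $-$ for $i=1$.

If $v_i\ge12\Delta_i$, take
$$\frac{dQ_i}{dP_i}=1\pm\frac{2\Delta_i}{v_i}(X-\rho_iC)\in\big[\tfrac12,\tfrac32\big].$$
This moves the ratio by at least $2\Delta_i$ in the required direction. From $-\log(1+y)\le-y+y^2$ we get $\mathrm D(P_i\|Q_i)\le4\Delta_i^2/v_i$.

If $v_i<12\Delta_i$, add mass $9\Delta_i$ to $P_i$ and renormalize. For $i\ge2$, put it at $(1,0)$, which raises $\rho_i$ by more than $\Delta_i$. For $i=1$, put it at $(0,1)$. This raises $1/\rho_1$ by more than $9\Delta_1$, which suffices because all ratios are at least $\frac13$. In both cases $\mathrm D(P_i\|Q_i)\le9\Delta_i$. This proves (7).

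**Step 2:** We attach to each sample a variable $W$ given which $X$ and $C$ are independent. If $d_i=0$ or $d_i>\frac18$, take $W=(X,C)$.

Otherwise $p_{00},p_{11}\ge\frac18$. Assume $p_{10}\ge p_{01}$; the other case is obtained by transposing. With $z=p_{01}p_{10}/(2p_{11})\le p_{00}$,

$$\begin{pmatrix}p_{00}&p_{01}\\p_{10}&p_{11}\end{pmatrix}=\begin{pmatrix}p_{00}-z&0\\p_{10}/2&0\end{pmatrix}+\begin{pmatrix}z&p_{01}\\p_{10}/2&p_{11}\end{pmatrix}.$$

Both summands are nonnegative and have rank one. Let $W\in\{0,1\}$ select the summand. Then one outcome $u^*$ satisfies

$$\mathbb P\big(W=w,\ (X,C)=u^*\big)\ge d_i/4\qquad(w=0,1).\tag{8}$$

Index the entries of the arrays by $j$, and write $U_j=(X_j,C_j)$. Define

$$\Gamma=I(\mathbf W;\Pi),\qquad I_i=\sum_{j\text{ in arm }i}I(U_j;\Pi|\mathbf W).$$

The $U_j$ are independent given $\mathbf W$, so $\sum_iI_i\le\mathbb H(\Pi|\mathbf W)$. Therefore $\Gamma+\sum_iI_i\le\mathbb H(\Pi)$. Along a further subsequence, $\Gamma/L\to\gamma_0$ and $I_i/L\to b_i$. By (5),

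$$\gamma_0+\sum_ib_i\le\beta.\tag{9}$$

**Step 3:** For an entry $j$ of an arm with $0<d_i\le\frac18$, we claim that

$$I(W_j;\Pi|\mathbf W_{-j})\le\frac8{d_i}I(U_j;\Pi|\mathbf W).\tag{10}$$

Condition on $\mathbf W_{-j}$, so that $W_j\to U_j\to\Pi$ is a Markov chain. Let $\nu_w$ be the law of $\Pi$ given $W_j=w$, and $\nu_*$ its law given $U_j=u^*$. Let $h^2(\nu,\nu')=\sum_\pi(\sqrt{\nu(\pi)}-\sqrt{\nu'(\pi)})^2$. By (8), the inequality $\mathrm D\ge h^2$ and the triangle inequality,

$$I(U_j;\Pi|W_j)\ge\frac{d_i}4\big[\mathrm D(\nu_*\|\nu_0)+\mathrm D(\nu_*\|\nu_1)\big]\ge\frac{d_i}8h^2(\nu_0,\nu_1).$$

Let $\alpha_w=\mathbb P(W_j=w)$. Bounding KL divergence by $\chi^2$ divergence gives

$$I(W_j;\Pi)\le\sum_\pi\frac{\alpha_0\alpha_1(\nu_0-\nu_1)^2}{\alpha_0\nu_0+\alpha_1\nu_1}\le h^2(\nu_0,\nu_1).$$

The last step uses $\alpha_0\alpha_1(\sqrt{\nu_0}+\sqrt{\nu_1})^2\le\alpha_0\nu_0+\alpha_1\nu_1$, which is Cauchy–Schwarz. Averaging over $\mathbf W_{-j}$ proves (10).

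**Step 4:** We now build an alternative that weakens the dependence of one arm and hides a change of mean in the added noise. Fix $i$ and $\varepsilon\in[8\Delta_i,1]$. Let $\mu'=\mu_i\pm\Delta_i/\varepsilon\in[\frac18,\frac78]$ and

$$Q_i=(1-\varepsilon)P_i+\varepsilon\,\mathrm{Ber}(\mu')\otimes\mathrm{Ber}(c_i).$$

Leave the other arms unchanged. The ratio of arm $i$ moves by $\Delta_i/c_i>\Delta_i$, so arm $1$ is not optimal in $Q$.

Obtain $\mathbf V$ from $\mathbf W$ by erasing each entry of arm $i$ independently with probability $\varepsilon$. Under $\bar Q$, an erased entry has law $\mathrm{Ber}(\mu')\otimes\mathrm{Ber}(c_i)$, and every other entry keeps its conditional law given $W$. Lemma 2 applies. The only nonzero coefficient is

$$\kappa_i=\varepsilon\,\mathrm D\big(\mathrm{Ber}(\mu_i)\|\mathrm{Ber}(\mu')\big)\le\frac{\varepsilon(\mu_i-\mu')^2}{\mu'(1-\mu')}\le\frac{10\Delta_i^2}{\varepsilon}.$$

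Given $\mathbf W$, the arrays $\mathbf X$ and $\mathbf C$ are independent. By (4),

$$\mathbb H(\Pi|\mathbf X,\mathbf W)+\mathbb H(\Pi|\mathbf C,\mathbf W)=\mathbb E\log\frac1{\mathbb P(\mathcal B_\Pi|\mathbf W)\,\mathbb P(\mathcal A_\Pi|\mathbf W)}=\mathbb H(\Pi|\mathbf W).$$

Replacing $\mathbf W$ by $\mathbf V$ can only increase the two entropies on the left. So the entropy terms in Lemma 2 add up to at most $\mathbb H(\Pi|\mathbf V)-\mathbb H(\Pi|\mathbf W)$, which is at most $\Gamma$.

If $0<d_i\le\frac18$, there is a second bound. Let $S$ be the erased set. The chain rule, the independence of the $W_j$, and (10) give

$$\mathbb H(\Pi|\mathbf V)-\mathbb H(\Pi|\mathbf W)=\mathbb E_S\,I(\mathbf W_S;\Pi|\mathbf W_{-S})\le\mathbb E_S\sum_{j\in S}I(W_j;\Pi|\mathbf W_{-j})\le\frac{8\varepsilon I_i}{d_i}.$$

Combining Lemma 2 with (6) and letting $\delta\to0$, we obtain

$$1\le\gamma_0+10t_i\Delta_i^2/\varepsilon,\tag{11}$$

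$$1\le8\varepsilon b_i/d_i+10t_i\Delta_i^2/\varepsilon\qquad\text{if }0<d_i\le\tfrac18.\tag{12}$$

**Step 5:** Put $\gamma=\min\{\gamma_0,1\}$ and $\beta_i=\min\{b_i,1\}$. We show that

$$t_i\Delta_i^2\gtrsim\min\{1,\ (1-\gamma)+\Delta_i+v_i/\beta_i\}.\tag{13}$$

If $\Delta_i>\frac18$ or $d_i>\frac18$, then (7) already gives $t_i\Delta_i^2\gtrsim1$. Otherwise we treat the three terms separately. The term $1-\gamma$ follows from (11) with $\varepsilon=1$. The term $\Delta_i$ follows from (7), as does the term $v_i/\beta_i$ when $v_i=0$ or $b_i\ge1$.

In the remaining case, let $\varepsilon=\min\{1,d_i/(16b_i)\}\gtrsim\min\{1,v_i/\beta_i\}$. If $\varepsilon<8\Delta_i$, then (7) gives $t_i\Delta_i^2\gtrsim\varepsilon$. If $\varepsilon\ge8\Delta_i$, then (12) gives $t_i\Delta_i^2\ge\varepsilon/20$. This proves (13).

Finally, divide (13) by $\Delta_i^2\asymp\xi_i^2$ and sum over $i$. By (9) and the normalization (2), $\sum_it_i\gtrsim\Phi_\beta(P)$. ∎

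**Remark 2.** The two parts of the budget in (1) correspond to the identity $\mathbb H(\Pi)=I(\mathbf W;\Pi)+\mathbb H(\Pi|\mathbf W)$. The first term can be reused for every arm, like the final hash of JC. The second must be divided among the arms, like the labels. Since the identity is exact, no factor is lost in $\beta$.

### C. The Exact Constant at Rate Zero

**Theorem 6:** *For any finite alphabets, $T_0(P)=T^*(P^\downarrow)$.*

*Proof:* The upper bound is Theorem 3. For the lower bound we apply the blowing-up argument of [13] to each transcript.

Fix $Q\in\mathrm{Alt}_1$ with smallest mass $q>0$, and fix $\varepsilon\in(0,1)$. For a transcript $\pi$ of positive probability, put

$$n=\sum_in_i(\pi),\qquad \ell=\log\frac1{P_\Pi(\pi)},\qquad J=\sum_in_i(\pi)\mathrm D(P_i^\downarrow\|Q_i).$$

Draw the $n$ pulled pairs from $P^\downarrow$ instead of $P$. The marginals are unchanged, so $\mathcal A_\pi$ and $\mathcal B_\pi$ each have probability at least $e^{-\ell}$.

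Let $r=\sqrt{n\ell/2}+\sqrt n$. By the bounded differences inequality, the rewards are within Hamming distance $r$ of $\mathcal A_\pi$ with probability at least $\frac34$. The same holds for the costs and $\mathcal B_\pi$. By Chebyshev's inequality, the log-likelihood ratio of $P^\downarrow$ to $Q$ is at most $J+\sigma\sqrt n$ with probability at least $\frac34$, where $\sigma$ depends only on $P$ and $Q$. Hence the $2r$-neighborhood of $\mathcal A_\pi\times\mathcal B_\pi$ has $Q$-probability at least $\frac14e^{-J-\sigma\sqrt n}$.

Freeing $s$ entries of a sequence multiplies its $Q$-probability by at most $q^{-s}$. The same neighborhood therefore has $Q$-probability at most

$$Q_\Pi(\pi)\sum_{s\le2r}\binom nsq^{-s}\le Q_\Pi(\pi)\Big(\frac2{\varepsilon q}\Big)^{2r}e^{\varepsilon n/2}.$$

Comparing the two bounds and applying the AM–GM inequality to the square roots, we get

$$\log\frac1{Q_\Pi(\pi)}\le J+\varepsilon n+A'(1+\ell),$$

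where $A'$ depends only on $P,Q,\varepsilon$. Taking expectations,

$$\mathrm D(P_\Pi\|Q_\Pi)\le\sum_i\mathbb E[N_i]\big(\mathrm D(P_i^\downarrow\|Q_i)+\varepsilon\big)+A'(1+\mathbb H(\Pi)).$$

Here $\mathbb H(\Pi)=o(L)$ by (5). Using (6), and letting $\delta\to0$ and then $\varepsilon\to0$, gives $\sum_it_i\mathrm D(P_i^\downarrow\|Q_i)\ge1$. Since $Q$ was arbitrary, $\sum_it_i\ge T^*(P^\downarrow)$. ∎

**Remark 3.** At rate zero the true dependence has no effect on the leading constant. Even if rewards and costs move together perfectly, the observers pay for the possibility that they move in opposite directions.

## VI. A Worked Example

Take Bernoulli arms with $c_i=\frac12$ and $p_{01}=\xi$. Let $p_{10}=2\xi$ for arm $1$ and $p_{10}=\xi$ for the others, where $K\xi\le\frac14$. Then $\xi_i\asymp v_i\asymp\xi$ for all $i$, and $H_1\asymp K/\xi^2$. Put $s=\sqrt{K\xi}$.

**Corollary 1:** *On this instance, $T_\beta$ has the order shown in Table I.*

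TABLE I. THE THREE REGIMES.

| Rate | Order of $T_\beta$ |
|---|---|
| $0<\beta\le1-s$ | $(1-\beta)K/\xi^2$ |
| $1-s\le\beta\le1+s$ | $(K/\xi)^{3/2}$ |
| $\beta\ge1+s$ | $\dfrac K\xi\Big(1+\dfrac K{\beta-1}\Big)$ |

*Proof:* If $\sum_i\beta_i=b$, then at least half of the arms have $\beta_i\le2b/K$. An equal split is therefore optimal in (1) up to a constant. By Theorem 5,

$$T_\beta\asymp\frac K{\xi^2}\min\Big\{1,\ \inf_{0<b\le\min\{\beta,K\}}\Big[(1-\beta+b)_++\frac{s^2}b\Big]\Big\}.$$

In the first regime, the bracket is at least $1-\beta$. This order is attained by $b=s$ if $\beta\ge\frac12$, and by the outer minimum otherwise.

In the second regime, $b=s$ gives at most $3s$. Considering $b\le2s$ and $b>2s$ separately gives the lower bound $s/2$.

In the third regime, take $b=\min\{\beta-1,K\}$. The bracket is always at least $s^2/K$. Considering $b\le2(\beta-1)$ and $b>2(\beta-1)$ separately shows that it is also at least $s^2/(2(\beta-1))$. ∎

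For fixed $K$ and $\beta$, the exponent of $1/\xi$ thus falls from $2$ to $\frac32$ to $1$ as $\beta$ passes through $1$. The order $K/\xi$ of a single observer is reached exactly when $\beta\gtrsim K$.

## VII. Conclusion

We studied the value of dependence between rewards and costs when they are observed separately. With $o(\log\frac1\delta)$ bits, the observers face the countermonotone instance. Large savings begin at $\log_2\frac1\delta$ bits, and the full saving can require order $K\log\frac1\delta$ bits. For Bernoulli arms with means in $[\frac14,\frac34]$, formula (1) describes the whole transition up to universal constants.

Our results concern the limit $\delta\to0$ on a fixed instance. The exact constant at positive rates remains open. For larger alphabets we have shown only that (1) is an upper bound, and a matching formula may need more information about the joint laws than the variances $v_i$.
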